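# On infinite-horizon non-averaged performance of economic MPC for unknown optimal operation, and the role of randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available infinite-horizon bounds on the non-averaged cost of economic model predictive control use terminal conditions built from an optimal steady state or a minimal optimal periodic orbit. We ask whether such a bound can be attained when the optimal operation is unknown and has no particular form. We consider continuous problems with compact constraints that have bounded transient costs and are locally stabilizable, with a Hölder bound, along nearly optimal loops. For these problems, we give a randomized multi-step scheme with polynomially growing horizons whose expected infinite-horizon Cesàro cost tends to the optimal one as the initial horizon increases. Neither strict dissipativity nor periodicity is needed. Randomization cannot be avoided: for a linear system with three states and any countable family of deterministic controllers using finite-horizon information, there is a smooth stage cost in this class for which all of them have infinite cost. If the Hölder bound is weakened to a logarithmic one, randomized controllers of this kind fail as well.

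## I. Introduction

Economic model predictive control (EMPC) comes with two kinds of performance guarantees. Averaged guarantees concern the long-run cost per step and do not detect losses that grow sublinearly in time. Non-averaged guarantees compare the total closed-loop cost with the best possible one. For an optimal steady state, [2] shows that EMPC with terminal conditions is optimal over the infinite horizon up to an error that vanishes with the prediction horizon. Mair, Schwenkel, Müller and Allgöwer [1] extend this to minimal optimal periodic orbits by summing the costs in the sense of Cesàro. Both results need strict dissipativity and terminal conditions that contain the exact optimal operation.

Schemes without this knowledge have weaker guarantees. The transient bound in [3] has an error that grows linearly with the length of the closed loop. The multi-step scheme [4], the discounted schemes [5], [6] and the scheme with artificial periodic references [7] have averaged guarantees. General operating regimes are treated in [8], where stability and averaged performance again rest on terminal conditions.

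In this work we obtain the bound of [1], in expectation, without knowledge of the optimal operation, which may be a non-minimal orbit, a union of orbits or an aperiodic set (Theorem 9). We assume continuity, compactness, bounded transient costs and a local Hölder stabilizability condition. The scheme uses only the model and the constants in these assumptions. It is randomized, although the plant is deterministic and exactly known. We show that this is necessary for controllers that use finite-horizon information, and that the Hölder bound cannot be replaced by an arbitrary $\mathcal K_\infty$ bound (Theorem 12). For periodic orbits, minimal or not, randomization can be dropped under a polynomial form of strict dissipativity (Corollary 10).

Unlike the scheme in [1], ours has growing horizons and applies several inputs per optimization. It also grids the state space. Its purpose is to settle what is attainable, and we claim neither numerical efficiency nor Lyapunov stability.

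Three classical ideas enter the proofs. Lemma 5 combines the maximal partial sum argument of Pliss and Peres [11], [12] with pigeonhole recurrence as in [13]. The random selection rule applies the marking argument from online paging [14] at every scale, as is done for metrical task systems [15]; the related problem for nested convex sets is studied in [16]. Theorem 12 is a resisting oracle argument in the sense of [17].

*Outline:* Section II contains the setup and Section III the scheme. Section IV proves the performance bound, Section V proves the impossibility results, and Section VI concludes.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_\Pi$ for the distance to a set $\Pi$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. The class $\mathcal L$ consists of the non-increasing functions with limit zero.

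## II. Problem setup

We study the system
$$x(k+1)=f(x(k),u(k)) \tag{1}$$
with constraints $x(k)\in\mathbb X\subset\mathbb R^n$, $u(k)\in\mathbb U\subset\mathbb R^m$ and stage cost $\ell$. Its solutions are written $x_u(k,x)$. The set $\mathbb U^N(x)$, $N\le\infty$, contains the input sequences of length $N$ that keep the solution in $\mathbb X$.

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact, and $f$ and $\ell$ are continuous.

Costs are measured relative to a number $\ell^\star$, which is not given to the controller:
$$J^1_K(x,u):=\sum_{k=0}^{K-1}\big(\ell(x_u(k,x),u(k))-\ell^\star\big). \tag{2}$$

**Assumption 2 (Bounded transient costs).** There are $\ell^\star\in\mathbb R$ and $B>0$ such that $J^1_K(x,u)\ge-B$ for all $x\in\mathbb X$, $K\in\mathbb N$ and $u\in\mathbb U^K(x)$, and such that
$$\mathbb X_0:=\{x\in\mathbb X\mid \exists u\in\mathbb U^\infty(x)\ \forall K:\ J^1_K(x,u)\le B\}$$
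is nonempty.

Thus $\ell^\star$ is the optimal average cost. The lower bound is non-strict dissipativity with a bounded storage function. Following [1], [9], we define
$$J^{\rm ces}_K(x,u):=\frac1K\sum_{k=1}^KJ^1_k(x,u),\qquad J^{\rm ces}_\infty(x,u):=\limsup_{K\to\infty}J^{\rm ces}_K(x,u),$$
and $V^{\rm uc}_K(x):=\inf_{u\in\mathbb U^K(x)}J^{\rm ces}_K(x,u)$ for $K\le\infty$. The closed-loop cost $J^{\rm cl}_\infty$ is $J^{\rm ces}_\infty$ evaluated at the closed-loop input. Since $J^1_l\ge J^1_k-B$ for $l\ge k$, we have
$$J^1_k(x,u)\le J^{\rm ces}_\infty(x,u)+B\quad\text{for all }k. \tag{3}$$
Hence any state with finite optimal cost lies in $\mathbb X_0$ if $B$ is large enough.

**Assumption 3 (Local stabilizability along loops).** There are $L,\kappa>0$ and $\theta\in(0,1]$ such that the following holds for the metric $d(x,x'):=L\|x-x'\|^\theta$. Call $(x,u)$ with $u\in\mathbb U^M(x)$ a *loop* if
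$$M\ge1/\kappa,\qquad d(x_u(M,x),x)\le\kappa,\qquad J^1_M(x,u)\le\kappa.$$
For every loop and every $x'\in\mathbb X$ with $d(x,x')\le\kappa$, there is $u'\in\mathbb U^M(x')$ with
$$\begin{aligned}|J^1_k(x',u')-J^1_k(x,u)|&\le d(x,x')\quad\text{for all }k\le M,\\ d(x_{u'}(M,x'),x_u(M,x))&\le\tfrac12d(x,x').\end{aligned} \tag{4}$$

Recall that strict dissipativity with respect to a compact set $\Pi\subseteq\mathbb X\times\mathbb U$ requires a continuous $\lambda$ and $\underline\alpha\in\mathcal K_\infty$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$,
$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ge\underline\alpha(\|(x,u)\|_\Pi). \tag{5}$$
The next result, proved in the Appendix, gives two familiar settings in which the assumptions hold.

**Proposition 4 (Sufficient conditions).** Let Assumption 1 hold and let $\ell$ be Lipschitz. Each of the following implies Assumptions 2 and 3 with $\theta=1$.

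(a) The set $\mathbb X$ is control invariant, and there are $C>0$ and $\rho\in(0,1)$ with the following property. For all $x,x'\in\mathbb X$ and $u\in\mathbb U^\infty(x)$, some $u'\in\mathbb U^\infty(x')$ satisfies, for all $k$,
$$\|(x_{u'}(k,x'),u'(k))-(x_u(k,x),u(k))\|\le C\rho^k\|x-x'\|.$$
In this case one can take $\mathbb X_0=\mathbb X$.

(b) Inequality (5) holds for a periodic orbit $\Pi$, minimal or not, that has average cost $\ell^\star$ and lies in the interior of $\mathbb X\times\mathbb U$. Moreover, $f$ is $C^1$ and, for some $M_0$, the Jacobian of $u\mapsto x_u(M_0,x)$ has rank $n$ along every trajectory of length $M_0$ in $\Pi$.

*Example 1.* Condition (a) holds with $u'=u$ if $f(\cdot,u)$ is a contraction of $\mathbb X$ into itself, uniformly in $u$. Any compact control invariant set then becomes an optimal regime when $\ell$ is the distance to it.

Condition (a) also holds for $x(k+1)=x(k)+u(k)$ with $\mathbb X=\mathbb U=[-1,1]$, the system with the non-minimal orbit in [1, Example 1]. From $x'$, move to the reachable point nearest to $x_u(1,x)$, and then to $x_u(2,x)$.

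After rescaling $x$ and $\ell$ and adjusting $L$ and $\kappa$, we assume in Sections III and IV that $\mathbb X\subseteq[0,1]^n$, $B=1$ and $L\ge1$.

## III. EMPC scheme with randomized anchors

The scheme runs in cycles. Each cycle starts and ends near an artificial state $y$, and its Cesàro cost is compared with a number $c$. We call $a=(y,c)$ an *anchor*. Set
$$\varepsilon_j:=L2^{-\theta j},\qquad N_j:=4^{(n+3)j},\qquad T_j:=2^jN_j,$$
and let $j_0\ge1$ be the smallest integer with $9\varepsilon_{j_0}\le\kappa$.

**Cycle problem.** Fix any $\bar x\in\mathbb X_0$, for instance the initial state, and estimate $\ell^\star$ by
$$\hat\ell_j:=\frac1{T_j}\min_{u\in\mathbb U^{T_j}(\bar x)}\sum_{k=0}^{T_j-1}\ell(x_u(k,\bar x),u(k)).$$
Let $\hat J_{j,k}$ be the sum $J^1_k$ in (2) with $\hat\ell_j$ in place of $\ell^\star$. Assumption 2 gives $|\hat\ell_j-\ell^\star|\le1/T_j$, so
$$|\hat J_{j,k}-J^1_k|\le2^{-j}\le\varepsilon_j\quad\text{for }k\le N_j. \tag{6}$$
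For $u\in\mathbb U^M(x)$ and $a=(y,c)$, define
$$\Phi_j(x,u,a):=\max\Big\{2d(x_u(M,x),y),\ \hat J_{j,M}(x,u),\ \max_{1\le k\le M}\frac{\sum_{i=1}^k(\hat J_{j,i}(x,u)-c)}{k+4^j}\Big\}, \tag{7}$$
$$W_j(x,a):=\min\big\{\Phi_j(x,u,a)\mid M\in\mathbb I_{[4^j,N_j]},\ u\in\mathbb U^M(x)\big\}, \tag{8}$$
with $W_j=\infty$ if the problem is infeasible. The three terms in (7) penalize missing the anchor, the total cost of the cycle, and Cesàro costs above $c$.

**Admissible anchors.** Choose finite sets $G_j\subseteq\mathbb X$ such that every point of $\mathbb X$ has $d$-distance at most $\varepsilon_j$ from $G_j$. Starting from $\mathbb A_{j_0-1}:=\mathbb X\times[-5,2]$, let
$$\mathbb A_j:=\{a=(y,c)\in\mathbb A_{j-1}\mid\exists g\in G_j:\ d(g,y)\le\varepsilon_j,\ W_j(g,a)\le8\varepsilon_j\}. \tag{9}$$
These sets are nested. They are compact, because $W_j(g,\cdot)$ is continuous or identically infinite. Their intersection $\mathbb A_\infty$ is used only in the analysis.

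**Random selection.** Fix an integer $b\ge2$ with $1+(n+1)\ln b\le b^\theta/2$. Every cube in $\mathbb R^{n+1}$ splits into $b^{n+1}$ congruent closed cubes, its *children*. Let $\pi_1,\pi_2,\dots$ be independent, uniformly distributed orderings of the $b^{n+1}$ child positions.

For a point $a$ and a nonempty compact set $\mathbb A$, put $\operatorname{sel}(a,\mathbb A):=a$ if $a\in\mathbb A$. Otherwise, let $Q_0$ be the smallest cube $a+[-r,r]^{n+1}$ with $r\in2^{\mathbb Z}$ that meets $\mathbb A$. Let $Q_i$ be the first child of $Q_{i-1}$, in the ordering $\pi_i$, that meets $\mathbb A$. These cubes shrink to a point of $\mathbb A$, which defines $\operatorname{sel}(a,\mathbb A)$.

**The scheme.** The tuning parameter $q\ge j_0$ fixes the initial horizon $N_q$. Ties between minimizers are broken by any fixed rule.

1. At the initial state $x$, solve
$$P_q(x):=\min\ \hat J_{q,M}(x,u)+c+2d(x_u(M,x),y) \tag{10}$$
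over $M\in\mathbb I_{[0,N_q]}$, $u\in\mathbb U^M(x)$ and $(y,c)\in\mathbb A_q$, subject to $d(x_u(M,x),y)\le\kappa/2$. Apply the minimizing input sequence and call the minimizing anchor $a_q$.
2. For $j=q,q+1,\dots$, let $t_j$ be the current time and set $a_j=(y_j,c_j):=\operatorname{sel}(a_q,\mathbb A_j)$. Measure $x(t_j)$ and apply an input sequence that attains $W_j(x(t_j),a_j)$.

For $j>q$ we have $t_j\ge4^{j-1}$, so no horizon used at time $t_j$ exceeds $(4t_j)^{n+4}$.

## IV. Performance guarantees

The proof has three parts. Some anchor passes all tests (9) and represents the optimal cost. The closed loop pays for changes of the anchor in proportion to their $d$-length. Finally, the random selection makes the expected total length small. Throughout, let
$$v(x):=\liminf_{K\to\infty}V^{\rm uc}_K(x),$$
which lies in $[-1,1]$ for $x\in\mathbb X_0$.

### A. Preliminary results

The first lemma takes the place of a turnpike property. It produces a point that is recurrent and has good Cesàro sums, both at rates that do not depend on the problem.

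**Lemma 5 (Existence of an optimal anchor).** Let Assumptions 1 and 2 hold and let $x\in\mathbb X_0$. There are a point $(y,\sigma)\in\mathbb X\times[-1,4]$ in the closure of
$$\{(x_u(k,x),J^1_k(x,u))\mid k\ge0,\ u\in\mathbb U^k(x)\}$$
and an input $\bar u\in\mathbb U^\infty(y)$ such that, with $c:=v(x)-\sigma$:

(i) $\sum_{i=1}^k(J^1_i(y,\bar u)-c)\le11\sqrt k$ for all $k\ge1$.

(ii) For each $j\ge1$ there is $M\in\mathbb I_{[4^j,N_j]}$ with $\|x_{\bar u}(M,y)-y\|\le2^{-j}$ and $J^1_M(y,\bar u)\le5\cdot2^{-j}$.

*Proof.* Write $v=v(x)$, fix an integer $h\ge1$ and put $\eta:=1/h$. There are arbitrarily large $K$ and inputs $u\in\mathbb U^K(x)$ with $J^{\rm ces}_K(x,u)\le v+\eta$. Write $x_k:=x_u(k,x)$ and $s_k:=J^1_k(x,u)$.

*Truncation.* Let $H\le K$ be maximal such that $s_k\le v+\eta+2$ for all $k\le H$. Then $s_k\in[-1,4]$ for $k\le H$. For $k>H$, Assumption 2 gives $s_k\ge s_{H+1}-1>v+\eta+1$. Consequently,
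$$-3H\le\sum_{k=1}^H(s_k-v-\eta)\le-(K-H)\le0, \tag{11}$$
and therefore $H\ge K/4$.

*Recurrence.* Partition $[0,1]^n\times[-1,4]$ into $2^{(n+1)j}$ boxes by cutting each side into $2^j$ equal parts. Call $k\in\mathbb I_{[0,H]}$ *$j$-bad* if there is no $M\in\mathbb I_{[4^j,N_j]}$ such that $k+M\le H$ and $(x_{k+M},s_{k+M})$ lies in the same box as $(x_k,s_k)$.

Among $N_j$ consecutive integers, two $j$-bad indices belonging to the same box differ by less than $4^j$. Such a window therefore contains at most $p_j:=2^{(n+3)j}$ indices that are $j$-bad. Note that $N_j=p_j^2$. Let $\mathbf 1_j:\mathbb Z\to\{0,1\}$ be the indicator of the $j$-bad indices, and put
$$\psi_j(k):=\sum_{i=0}^{N_j-1}\Big(1-\frac i{N_j}\Big)\mathbf 1_j(k-1-i).$$
Then $\psi_j(0)=0$, $0\le\psi_j\le p_j$, and
$$\psi_j(k+1)-\psi_j(k)=\mathbf 1_j(k)-\frac1{N_j}\sum_{i=1}^{N_j}\mathbf 1_j(k-i)\ge\mathbf 1_j(k)-\frac1{p_j}. \tag{12}$$

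*Choice of a time.* Let $k^\star$ maximize
$$\Psi(k):=\sum_{i=1}^k(s_i-v-2\eta)+5\sum_{j=1}^h\psi_j(k)$$
over $\mathbb I_{[0,H]}$. Since $\sum_j1/p_j\le1/15$, we obtain for $k<H$
$$\Psi(k+1)-\Psi(k)\ge-\frac{13}3+5\sum_{j=1}^h\mathbf 1_j(k). \tag{13}$$
Moreover, $\Psi(k^\star)\ge\Psi(0)=0$, while (11) gives $\Psi(H)\le-\eta H+5\sum_{j\le h}p_j$. Together with (13), this yields
$$H-k^\star\ge\frac{\eta K}{20}-\sum_{j\le h}p_j.$$
Choose $K$ so large that the right-hand side is at least $h$. Then $k^\star<H$, so maximality and (13) show that $k^\star$ is not $j$-bad for any $j\le h$.

For $1\le k\le H-k^\star$, the inequality $\Psi(k^\star+k)\le\Psi(k^\star)$ and (12) give
$$\sum_{i=1}^k(s_{k^\star+i}-v-2\eta)\le5\sum_{j\ge1}\min\{p_j,k/p_j\}\le11\sqrt k.$$
For the last step, split the sum at $p_j=\sqrt k$. Each part is a geometric sum bounded by $\frac{16}{15}\sqrt k$.

*Limit.* Let $h\to\infty$. Along a diagonal subsequence, $(x_{k^\star},s_{k^\star})\to(y,\sigma)$, $u(k^\star+i)\to\bar u(i)$ for each $i$, and for each $j$ a return time $M$ of $k^\star$ is eventually constant. By Assumption 1, $\bar u$ is feasible and $s_{k^\star+i}\to\sigma+J^1_i(y,\bar u)$. This gives (i) and (ii). ∎

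**Lemma 6 (Change of the initial state).** Let Assumptions 1–3 hold, let $j\ge j_0$ and let $a=(y,c)$. If $W_j(x,a)\le8\varepsilon_j$, $d(x,y)\le\varepsilon_j$ and $d(x,x')\le\kappa$, then
$$W_j(x',a)\le W_j(x,a)+d(x,x').$$

*Proof.* Let $u$, of length $M$, attain $W_j(x,a)$. Then $M\ge4^j\ge1/\kappa$, and (6) and (7) give
$$d(x_u(M,x),x)\le5\varepsilon_j,\qquad J^1_M(x,u)\le9\varepsilon_j. \tag{14}$$
So $(x,u)$ is a loop. By (4), passing to $(x',u')$ increases each of the three terms in (7) by at most $d(x,x')$. ∎

**Lemma 7 (Properties of admissible anchors).** Let Assumptions 1–3 hold.

(i) The anchor $(y,c)$ of Lemma 5 belongs to $\mathbb A_\infty$.

(ii) If $j\ge j_0$, $a=(y,c)\in\mathbb A_j$ and $d(x,y)\le\kappa/2$, then $W_j(x,a)\le9\varepsilon_j+d(x,y)$.

*Proof.* For (i), note that $c\in[-5,2]$ and $11\sqrt k/(k+4^j)\le\frac{11}2\,2^{-j}$. Lemma 5 and (6) therefore give $W_j(y,(y,c))\le7\varepsilon_j$. By Lemma 6, $W_j(g,(y,c))\le8\varepsilon_j$ for any $g\in G_j$ with $d(g,y)\le\varepsilon_j$. For (ii), apply Lemma 6 at the grid point $g$ from (9), using $d(g,x)\le\varepsilon_j+d(x,y)\le\kappa$. ∎

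In particular, $\mathbb A_\infty\neq\emptyset$. Since the sets $\mathbb A_j$ are compact and nested,
$$D_q:=\max_{a\in\mathbb A_q}\|a\|_{\mathbb A_\infty}\to0\quad\text{as }q\to\infty.$$
We have no rate for this convergence. The next lemma, which is the only place where randomness is used, does not need one.

**Lemma 8 (Movement of the anchor).** Let Assumptions 1–3 hold. For every realization of the orderings, $\|a_j-a_q\|\le2D_q$ for all $j\ge q$. Moreover,
$$\mathbb E\sum_{j\ge q}\|a_{j+1}-a_j\|^\theta\le\frac{2(4bD_q)^\theta}{1-2^{-\theta}}.$$

*Proof.* Neither $a_q$ nor the sets $\mathbb A_j$ depend on the orderings. Let $r_j$ be the radius of the cube $Q_0$ used for $\mathbb A_j$, with $r_j:=0$ if $a_q\in\mathbb A_j$. The sequence $r_j$ is deterministic, non-decreasing and bounded by $2D_q$. This proves the first claim. A step at which the radius increases to $r$ has length at most $2r$, and there is at most one such step for each $r$.

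Now fix $r>0$ and consider the interval of indices $j$ with $r_j=r$. A cube that ceases to meet $\mathbb A_j$ never meets these sets again. By induction on the depth, each cube is thus selected on an interval of indices. Let $Y_i$ be the number of cubes of depth $i$ that are ever selected.

Whether a cube $Q$ of depth $i-1$ is ever selected depends only on $\pi_1,\dots,\pi_{i-1}$. List its children according to how long they meet the sets $\mathbb A_j$, longest first, breaking ties deterministically. Whenever the $k$-th child meets $\mathbb A_j$, so do the first $k-1$. It can therefore be selected only if it precedes all of them in $\pi_i$, which has probability $1/k$. Summing over $k$ gives
$$\mathbb EY_i\le(1+(n+1)\ln b)\,\mathbb EY_{i-1},\qquad\text{so}\qquad\mathbb EY_i\le(b^\theta/2)^i.$$

If the cubes selected for $j$ and $j+1$ first differ at depth $i$, then $\|a_{j+1}-a_j\|\le2rb^{1-i}$. This happens at most $Y_i$ times. The steps with constant radius $r$ thus contribute at most
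$$\sum_{i\ge1}(2rb^{1-i})^\theta(b^\theta/2)^i=(2rb)^\theta$$
in expectation. Add $(2r)^\theta$ for the increase of the radius and sum over all $r\in2^{\mathbb Z}$ with $r\le2D_q$. ∎

### B. Infinite-horizon non-averaged performance

**Theorem 9 (Non-averaged performance).** Let Assumptions 1–3 hold and let $x\in\mathbb X_0$. Then $V^{\rm uc}_K(x)\to V^{\rm uc}_\infty(x)$ as $K\to\infty$. Furthermore, there are $q_0$ and $\delta\in\mathcal L$ with the following property. For all $q\ge q_0$, the scheme of Section III is feasible at all times for every realization of the orderings, and
$$J^{\rm cl}_\infty(x)\le V^{\rm uc}_\infty(x)+R_q,$$
where $R_q\ge0$ is a random variable with $\mathbb ER_q\le\delta(q)$. Under the conditions of Proposition 4(a), and with $\bar x$ fixed, $q_0$ and $\delta$ can be chosen independently of $x$.

*Proof.* *Initial problem.* Take $(y,\sigma)$ and $c$ from Lemma 5, and let $\eta\in(0,\kappa/4]$. There are $M$ and $u\in\mathbb U^M(x)$ with $d(x_u(M,x),y)\le\eta$ and $J^1_M(x,u)\le\sigma+\eta$. By Lemma 7(i), this candidate is feasible in (10) once $N_q\ge M$. With (6), it gives
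$$P_q(x)\le v(x)+3\eta+\varepsilon_q. \tag{15}$$
Hence $\limsup_qP_q(x)\le v(x)$. Choose $q_0$ such that, for all $q\ge q_0$, problem (10) is feasible and
$$\tfrac92\varepsilon_q+L(4D_q)^\theta\le\kappa/4.$$

*Feasibility.* Abbreviate
$$e_j:=d(x(t_j),y_j),\qquad w_j:=W_j(x(t_j),a_j)\ge0,\qquad\Delta_j:=d(y_j,y_{j+1}).$$
Lemma 8 gives $\Delta_j\le L(4D_q)^\theta$. If $e_j\le\kappa/2$, then Lemma 7(ii) and (7) give
$$w_j\le9\varepsilon_j+e_j,\qquad e_{j+1}\le\tfrac12w_j+\Delta_j\le\kappa/2.$$
Since $e_q\le\kappa/2$, these inequalities hold for all $j\ge q$, and all cycle problems are feasible. Summing them over finitely many $j$, rearranging and passing to the limit yields
$$\sum_{j\ge q}w_j\le2e_q+18\sum_{j\ge q}\varepsilon_j+2\sum_{j\ge q}\Delta_j. \tag{16}$$

*Closed-loop cost.* Suppose that $\sum_j\Delta_j<\infty$, so that $w_j\to0$. Let $S_t$ be the closed-loop value of $J^1_t$. By (6) and the second term in (7), $S_{t_{j+1}}\le S_{t_j}+w_j+\varepsilon_j$. Thus, for all $j\ge q$,
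$$S_{t_j}\le\bar S:=S_{t_q}+\sum_{i\ge q}(w_i+\varepsilon_i),\qquad c_j\le\bar c:=c_q+2D_q.$$
The third term in (7) then gives, for $1\le k\le t_{j+1}-t_j$,
$$\sum_{i=1}^k(S_{t_j+i}-\bar S-\bar c)\le k\varepsilon_j+(k+4^j)w_j. \tag{17}$$
Let $t_l<K\le t_{l+1}$ with $l>q$, and let $k_j$ be the number of steps of cycle $j$ completed by time $K$. We have $4^j\le k_j$ for $j<l$, and $4^l\le4K$. Summing (17) gives
$$\frac1K\sum_{t=t_q+1}^K(S_t-\bar S-\bar c)\le\frac1K\sum_{j=q}^lk_j(\varepsilon_j+2w_j)+4w_l.$$
The right-hand side tends to zero as $K\to\infty$, because $\sum_jk_j\le K$ and $\varepsilon_j,w_j\to0$. Hence $J^{\rm cl}_\infty(x)\le\bar S+\bar c$.

By (6) and (10), $S_{t_q}+c_q+2e_q\le P_q(x)+\varepsilon_q$. Combining this with (16), we obtain $J^{\rm cl}_\infty(x)\le v(x)+R_q$, where
$$R_q:=\max\{P_q(x)-v(x),0\}+20\sum_{j\ge q}\varepsilon_j+2D_q+2\sum_{j\ge q}\Delta_j. \tag{18}$$
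This bound holds trivially if $\sum_j\Delta_j=\infty$. By (15) and Lemma 8, $\mathbb ER_q\to0$, so $\mathbb ER_q\le\delta(q)$ for some $\delta\in\mathcal L$.

*Identification of $v$.* For each $q\ge q_0$, some realization has $R_q\le\delta(q)$. Its closed-loop input is feasible, so $V^{\rm uc}_\infty(x)\le v(x)+\delta(q)$. Letting $q\to\infty$ gives
$$V^{\rm uc}_\infty(x)\le v(x)\le\limsup_{K\to\infty}V^{\rm uc}_K(x)\le V^{\rm uc}_\infty(x),$$
where the last inequality follows from the definitions.

*Uniformity.* Under Proposition 4(a), $v$ is Lipschitz, and the candidate used for (15) can be tracked from nearby initial states. So (15) holds with $4\eta$ in place of $3\eta$ on a neighborhood of $x$ once $N_q\ge M$. A finite cover of $\mathbb X$ makes both the feasibility of (10) and the convergence of the first term in (18) uniform. The bounds on the other terms do not depend on $x$. ∎

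Theorem 9 also controls ordinary sums. By (3), the closed loop almost surely exceeds the optimal $K$-step cost by an amount that is bounded in $K$. If (5) holds for some set $\Pi$, the rotated costs are therefore summable, and the closed loop converges to $\Pi$ almost surely.

The convergence of $V^{\rm uc}_K$ is a by-product. It is proved for minimal periodic orbits in [9], and its counterpart for exponential discounts and fully actuated systems is proved in [10].

For the non-minimal orbits excluded from the performance bound in [1], we obtain a deterministic statement.

**Corollary 10 (Periodic orbits).** In addition to Assumptions 1–3, let (5) hold for a periodic orbit $\Pi$, minimal or not, with Hölder continuous $\lambda$ and $\underline\alpha(r)=c_0r^p$ for some $c_0,p>0$. Then $q_0$ and $\delta$ in Theorem 9 can be chosen such that $R_q\le\delta(q)$ for every choice of the orderings.

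*Proof.* Let $g$ be the grid point associated with $a_j$ in (9), and let $u$, of length $M$, attain $W_j(g,a_j)$. Since $\tilde\ell\ge0$,
$$\tilde\ell(g,u(0))\le J^1_M(g,u)+\lambda(g)-\lambda(x_u(M,g)).$$
By (14), the right-hand side is bounded by a geometrically decaying sequence in $j$. Hence there are $C,\gamma>0$, independent of $q$ and of the orderings, such that $y_j$ lies within $C2^{-\gamma j}$ of a state of $\Pi$. There are finitely many such states, and $\|y_j-y_q\|\le2D_q$. For large $q$, this state is therefore the same for all $j\ge q$. It follows that $\sum_{j\ge q}\Delta_j\le C'2^{-\gamma\theta q}$ for a constant $C'$, and (18) gives the claim. ∎

## V. Limits of finite-horizon controllers

Fix the system, the initial state and a class $\mathcal C$ of stage costs. As there are no disturbances, a deterministic controller is a map that assigns a feasible infinite input sequence to each $\ell\in\mathcal C$. For a finite set $F\subseteq\mathbb X$, let $\mathcal R(F,N)$ be the set of state-input pairs that lie on a feasible trajectory of length at most $N$ starting in $F$, or on a periodic orbit of period at most $N$.

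**Definition 11 (Finite-horizon controller).** A deterministic controller is a *finite-horizon controller* if, for each $\ell\in\mathcal C$ and $t\in\mathbb N$, there are a finite set $F$ and $N\in\mathbb N$ such that every $\ell'\in\mathcal C$ that agrees with $\ell$ on a neighborhood of $\mathcal R(F,N)$ yields the same first $t$ inputs. A *randomized* finite-horizon controller is a family of such controllers, indexed by a random seed on which the inputs and $(F,N)$ depend measurably.

Such a controller may solve any finite number of finite-horizon problems from given initial states exactly at each step, with adaptively chosen horizons. It may also optimize exactly over periodic orbits of bounded period, and sample $\ell$ and its derivatives on arbitrarily fine grids.

The definition thus covers the schemes in [3]–[6] with arbitrary horizon schedules, as well as artificial periodic references with terminal equality constraints. For fixed orderings it covers the scheme of Section III, completed by a fixed feasible feedback in case of infeasibility. It does not grant exact global information, such as $\ell^\star$ or $V^{\rm uc}_\infty$.

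Consider the linear system
$$z(k+1)=z(k)+\alpha(k)-\beta(k),\qquad\xi(k+1)=\tfrac13\big(\xi(k)+2\nu(k)\big), \tag{19}$$
with state $(z,\xi)\in[0,1]^2\times[0,1]$ and inputs $\alpha,\beta\in[0,1]^2$, $\nu\in\{0,1\}$. For a concave $\omega\in\mathcal K_\infty$, let $\mathcal C_\omega$ consist of the costs
$$\ell=\omega(\alpha_1+\alpha_2+\beta_1+\beta_2)-\phi(z,\xi),$$
where $\phi$ is $C^\infty$ with first derivatives bounded by one.

A deviation in $z$ can be removed in one step by an input change of the same size, and deviations in $\xi$ decay like $3^{-k}$. For $\omega(r)=r$, Proposition 4(a) therefore applies with the same constants to all of $\mathcal C_\omega$, and so does Theorem 9. For general $\omega$, the same proof gives Assumption 2 with $\mathbb X_0=\mathbb X$. It also gives Assumption 3 with a $\mathcal K_\infty$ function of $\|x-x'\|$ as the bound in the first line of (4). In all cases, $V^{\rm uc}_\infty$ is finite.

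**Theorem 12 (Impossibility).** Consider (19) with any fixed initial state.

(a) Let $\omega(r)=r$. For every countable family of deterministic finite-horizon controllers, there is $\ell\in\mathcal C_\omega$ for which each of them has $J^{\rm cl}_\infty=\infty$.

(b) Let $\omega(r)=1/\ln(1/r)$ for small $r>0$. For every countable family of randomized finite-horizon controllers, there is $\ell\in\mathcal C_\omega$ for which each of them has $\mathbb EJ^{\rm cl}_\infty=\infty$.

*Proof.* We wait until a controller has settled and then lower the cost in a place that it has not examined.

*Invariant sets.* For a closed interval $I\subseteq[0,1]$, let $\Sigma(I)$ be the set of points $\sum_{i\ge1}2\nu_i3^{-i}$, $\nu_i\in\{0,1\}$, such that $\nu_1+\dots+\nu_k$ lies within distance one of $kI$ for all $k$. These sets are compact, increase with $I$, and are disjoint for disjoint intervals. For $\tau\in I$, the sequences
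$$\nu(t)=\lfloor(t+1)\tau\rfloor-\lfloor t\tau\rfloor,\qquad\xi(t)=\sum_{i\ge1}2\nu(t-i)3^{-i}$$
solve the second equation in (19) and satisfy $\xi(t)\in\Sigma(I)$. Note also that only finitely many values of $\xi$ occur in any set $\mathcal R(F,N)$.

*Construction of the cost.* Start with $\phi_0=0$, $\mathcal Z_0=[0,1]^2$, $I_0=[0,1]$ and $O_0=[-1,2]$. At stage $i\ge0$ we will choose:

- a nonempty compact set $\mathcal Z_{i+1}\subseteq\mathcal Z_i$,
- a nondegenerate closed interval $I_{i+1}\subseteq I_i$,
- a compact neighborhood $O_{i+1}\subseteq O_i$ of $\Sigma(I_{i+1})$.

Take smooth $[0,1]$-valued functions $h_i(z)$ and $\chi_i(\xi)$ such that $h_i=1$ exactly on $\mathcal Z_{i+1}$, $\chi_i=1$ on $\Sigma(I_{i+1})$, and $\chi_i=0$ outside $O_{i+1}$. Put $\phi_{i+1}:=\phi_i+\eta_ih_i\chi_i$, with $\eta_i>0$ so small that the increment and its derivatives up to order $i+1$ are bounded by $2^{-i-1}$ on $\mathbb X$. The functions $\phi_i$ and their limit $\phi$ define costs $\ell_i,\ell\in\mathcal C_\omega$.

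By induction, $\phi_i$ attains its maximum $\gamma_i=\sum_{k<i}\eta_k$ on all of $\mathcal Z_i\times\Sigma(I_i)$, and only at points with $z\in\mathcal Z_i$. Keeping $z$ constant and using the solution above shows that $\ell_i^\star=-\gamma_i$. Taking $z\in\bigcap_i\mathcal Z_i$ and $\tau\in\bigcap_iI_i$ shows that $\ell^\star=-\lim_i\gamma_i$. Thus, along any trajectory,
$$\ell-\ell^\star\ \ge\ \ell_i-\ell_i^\star\ \ge\ \omega(\|z(k+1)-z(k)\|)+\gamma_i-\phi_i\ \ge\ 0. \tag{20}$$
In particular, infinite-horizon Cesàro costs are ordinary sums here. If a trajectory has finite cost for $\ell_i$, then its $z$-component has finite length, by concavity of $\omega$, and its limit lies in $\mathcal Z_i$.

Assign a controller $\mu(i)$ from the family to each stage $i$, in blocks so long that every controller $\mu$ satisfies
$$\sum_{i:\ \mu(i)=\mu(i+1)=\mu}\frac1{i+1}=\infty. \tag{21}$$
At stage $i$, run $\mu(i)$ with the cost $\ell_i$, and denote the $z$-trajectory by $z^i$. Call the stage *regular* if its cost, or in (b) its expected cost, is finite. Then $z^i(t)$ converges, in (b) almost surely, to some $p_i\in\mathcal Z_i$. The times $t_i$ below are deterministic and chosen strictly increasing.

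*Part (a).* Put $\rho_i:=1/(4(i+1))$. At a regular stage, choose $t_i$ with $\|z^i(t_i)-p_i\|\le\rho_i/4$. At an irregular stage, choose $t_i$ with $J^1_{t_i}\ge i$ and take any $p_i\in\mathcal Z_i$. Let
$$\mathcal Z_{i+1}:=\{z\in\mathcal Z_i\mid\|z-p_i\|\ge\rho_i\}.$$
This set is nonempty, since the total area removed is at most $\sum_i4\rho_i^2=\pi^2/24<1$.

Let $E_i$ be the finite set of $\xi$-values in the set $\mathcal R(F,N)$ that Definition 11 provides for $\mu(i)$, $\ell_i$ and $t_i$. Among infinitely many disjoint subintervals $I$ of $I_i$, only finitely many have $\Sigma(I)\cap E_i\ne\emptyset$. We can therefore choose $I_{i+1}$ and $O_{i+1}$ with $O_{i+1}\cap E_i=\emptyset$. Since $\ell=\ell_i$ wherever $\xi\notin O_{i+1}$, the controller $\mu(i)$ produces the same trajectory for $\ell$ and $\ell_i$ up to time $t_i$.

Now run any controller $\mu$ of the family with the cost $\ell$. If infinitely many of its stages are irregular, its cost is infinite by (20). Otherwise, for all large $i$ with $\mu(i)=\mu(i+1)=\mu$,
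$$\|z(t_{i+1})-z(t_i)\|\ge\|p_{i+1}-p_i\|-\rho_i/2\ge\rho_i/2.$$
Its cost is then infinite by (20) and (21).

*Part (b).* Here $\mathcal Z_i$ is a square of side $3^{-i}$, and $\mathcal Z_{i+1}$ is one of two opposite corner squares of side $3^{-i-1}$. Every point is at distance at least $3^{-i}/6$ from one of the two.

At a regular stage, choose $\mathcal Z_{i+1}$ such that $\|p_i\|_{\mathcal Z_{i+1}}\ge3^{-i}/6$ with probability at least $1/2$. Choose $t_i$ such that $\|z^i(t_i)-p_i\|\le3^{-i}/24$ with probability at least $19/20$. At an irregular stage, take either square and choose $t_i$ with $\mathbb EJ^1_{t_i}\ge i+1$.

The finite set $E_i$ is now random. Along a sequence of disjoint subintervals $I$ of $I_i$, the probability that it meets $\Sigma(I)$ tends to zero. By choosing $I_{i+1}$ and then shrinking $O_{i+1}$, we can make the probability of $E_i\cap O_{i+1}\ne\emptyset$ arbitrarily small. We make it at most $1/20$. At an irregular stage, we also make this event contribute at most one to the expectation of the bounded variable $J^1_{t_i}$. Outside this event, the trajectories of $\mu(i)$ for $\ell$ and $\ell_i$ agree up to time $t_i$.

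As before, a controller with infinitely many irregular stages has infinite expected cost for $\ell$. If stages $i$ and $i+1$ are regular and belong to the same controller, then
$$\|z(t_{i+1})-z(t_i)\|\ge3^{-i}/12$$
with probability at least $1/2-4/20=3/10$. Since $\omega$ is subadditive, the expected cost between these times is at least $\frac3{10}\omega(3^{-i}/12)$. This is bounded below by a positive multiple of $1/(i+1)$, so (21) completes the proof. ∎

Because Theorem 12 covers countable families, increasing a tuning parameter such as the initial horizon does not help. On the class in part (a), a single smooth cost defeats a deterministic scheme for all values of such a parameter. On the same class, the randomized scheme of Section III approaches the optimum in expectation for every cost.

## VI. Conclusion

Under continuity, compactness, bounded transient costs and local Hölder stabilizability, infinite-horizon non-averaged near-optimality can be attained in expectation without knowledge of the optimal operation and without assumptions on its form. Among finite-horizon controllers, this requires randomization in general, and it becomes impossible under a merely logarithmic stabilizability bound. It remains open how slowly the horizons may grow and whether the grid can be replaced by a tractable test.

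## Appendix

*Proof of Proposition 4.* (a) By control invariance, every finite feasible input extends to an infinite one. Summing the tracking bound gives the first line of (4) with $L=C\operatorname{Lip}(\ell)/(1-\rho)$, where $\operatorname{Lip}(\ell)>0$ is a Lipschitz constant of $\ell$. The second line holds if $\kappa$ is so small that $C\rho^M\le1/2$ for all $M\ge1/\kappa$.

Let $V_T(x)$ be the minimal unshifted $T$-step cost. Its oscillation over $\mathbb X$ is at most $D:=L\operatorname{diam}\mathbb X$. The sequence $\sup_xV_T(x)$ is subadditive, and $\inf_xV_T(x)$ is superadditive. By Fekete's lemma, both have the same growth rate $\ell^\star$, and
$$\inf_xV_T(x)\le T\ell^\star\le\sup_xV_T(x).$$
Hence $|V_T(x)-T\ell^\star|\le D$, which gives the lower bound in Assumption 2. For an input attaining $V_T(x)$, applying this lower bound to its tails gives $J^1_k\le2D$ for all $k\le T$. A limit point of these inputs as $T\to\infty$ shows that $x\in\mathbb X_0$ for any positive $B\ge2D$.

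(b) Summing (5) gives $J^1_K\ge-2\max|\lambda|$. Along $\Pi$ the sums $J^1_K$ are periodic, so Assumption 2 holds.

Let $L\ge1$. The rotated costs along a loop sum to
$$J^1_M(x,u)+\lambda(x)-\lambda(x_u(M,x)),$$
which is uniformly small for small $\kappa$. By (5), all state-input pairs of the loop are then close to $\Pi$. Since $\Pi$ is finite and $f$ is continuous, the nearest points of $\Pi$ form a trajectory once $\kappa$ is small enough.

There are finitely many trajectories of length $M_0$ in $\Pi$. By the rank condition and the implicit function theorem, there is $C>0$ with the following property. Every trajectory close to one of them, starting at $x$, can be joined at time $M_0$ from any nearby $x'$, with state and input deviations at most $C\|x-x'\|$. The joining trajectory is feasible because $\Pi$ lies in the interior of the constraints. After time $M_0$, use the original input. This proves (4) with $L=\max\{1,M_0C\operatorname{Lip}(\ell)\}$ and sufficiently small $\kappa\le1/M_0$. ∎
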